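# Non-Marginalizable Density Models Identify Their Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginalizable density model approximator (MDMA) is a finite mixture of product distributions. Its non-marginalizable variant (nMDMA) composes this mixture with a triangular shear $v=x+T\sigma(x)$. Since the mixture alone is a universal approximator, one might expect that a change of $T$ can be compensated by a change of the mixture. In this work, we prove that this never happens for a class of activations that includes the sigmoid, tanh, SiLU and GELU. The density determines $T$ even when the order of the variables, the width and the univariate densities are all unknown. The same holds, up to an additive constant, when $T\sigma(x)$ is replaced by deep networks that are nonlinear in each input they use. In causal terms, these additive noise models are identifiable under an arbitrary hidden confounder with finitely many states. The result holds for every parameter value, and the noise only needs to have a density.

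## 1 Introduction

Flexible density models usually represent one distribution in many ways, so their parameters carry little meaning. The MDMA of Gilboa, Pakman and Vatter [1] mixes products of univariate distributions with the weights of a nonnegative tensor. Its authors prove that it is a universal approximator, and use it for causal discovery through conditional independence tests. Separately, to improve the likelihood, they let the mixture model $v=x+T\sigma(x)$ instead of $x$, with $T$ strictly triangular. This is the nMDMA.

The nMDMA has a causal reading of its own. Draw a hidden class $R$, draw $V_1,\dots,V_d$ independently given $R$, and set
$$X_j=-\sum_i T_{ji}\,\sigma(X_i)+V_j .$$
The support of $T$ is then a causal graph, and $R$ confounds every pair of variables. Typically no conditional independence survives. We ask whether the density nevertheless determines $T$. Universality suggests that it does not, since every other matrix, including $0$, can fit the same distribution to any accuracy.

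In this work, we show that the density does determine $T$. The core is a theorem on functions of two variables. If a nonzero integrable function is a finite sum of products both in the coordinates $(x,y-f(x))$ and in the coordinates $(y,x-g(y))$, then $f$ and $g$ are affine. This holds for all nonconstant $f,g$ that extend holomorphically outside a closed countable set. From it we obtain identifiability in every dimension, and a consistent estimator of $T$ that knows neither the width nor the order of the variables.

Some hypotheses are necessary. The conclusion fails for affine activations, for the softplus, and for countably many classes.

Section 2 discusses earlier work, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related work

With independent noise and smooth positive densities, additive noise models are identifiable apart from a short list of exceptions [2, 3]. Peters et al. [4] reduce the multivariate problem to the bivariate one. We follow that plan, although their reduction uses Markov properties that a hidden class destroys. The reading of triangular flows as structural equations appears in [5].

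Results that allow hidden variables mostly restrict the noise or the graph. Hu et al. [6] derive differential conditions for reversing a mixture of additive noise models whose class is independent of the cause. Li et al. [7] obtain generic identifiability for correlated Gaussian noise and sublinear mechanisms. Saha et al. [11] recover a categorical confounder from additional measurements.

Two lines of work are closest to ours. Burauel et al. [9], building on [8], treat a discrete confounder with Gaussian mixture noise and piecewise affine maps. Mazaheri et al. [10] allow arbitrary mechanisms between discrete variables. They generically identify the Markov equivalence class when the graph is large relative to its degree and to the known number of classes. We assume additive noise and mechanisms shared by the classes. In return, we identify the graph and the mechanisms for all class-conditional densities, any finite number of classes and any acyclic graph, already with two variables.

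Our functional equation has relatives with affine arguments, whose solutions include theta functions [12, 13]. The strategy of improving a solution from measurable to smooth, and then studying it as an entire function, comes from this literature and from Járai [14]. One step of our growth estimate is Clunie's comparison of a composite function with its inner factor [15].

## 3 Identifiability of the nMDMA

### 3.1 Notations

We write $[d]=\{1,\dots,d\}$ and $a\cdot b=\sum_i a_ib_i$, also for complex vectors. As in [1], $\dot\varphi$ denotes a univariate density. The letters $f,g$ denote mechanisms.

A function $f:\mathbb R\to\mathbb R$ is *admissible* if it extends holomorphically to $\mathbb C\setminus Z_f$, where $Z_f$ is closed, countable and disjoint from $\mathbb R$. We take $Z_f$ minimal. A function on $\mathbb R^d$ is admissible if it is real-analytic, and admissible in each variable when the others are fixed at real values.

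Admissibility is preserved by sums, products and composition. Hence feedforward networks of any depth with sigmoid, tanh, $x+a\tanh x$, SiLU, GELU, sine or polynomial activations are admissible.

### 3.2 The bivariate case

Suppose that a density is explained both by $X\to Y$ and by $Y\to X$, each time with finitely many hidden classes. Then
$$p(x,y)=a(x)\cdot b\big(y-f(x)\big)=c(y)\cdot q\big(x-g(y)\big),\tag{1}$$
where $a,b$ take values in $\mathbb R^m$ and $c,q$ take values in $\mathbb R^n$.

**Proposition 1.** *Let $f,g$ be admissible and nonconstant. If (1) holds almost everywhere with integrable $a,b,c,q$, and $p$ is not almost everywhere zero, then $f$ and $g$ are both affine.*

The proof first shows that (1) forces $b$ and $q$ to be entire. The nonlinearity then limits their growth so strongly that they cannot be integrable.

Two explanations in the same direction are easier to compare.

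**Proposition 2.** *Let $p\ge0$ be a function on $\mathbb R^k\times\mathbb R$ that is not almost everywhere zero. Suppose that*
$$p(x,y)=a(x)\cdot b\big(y-f(x)\big)=\tilde a(x)\cdot\tilde b\big(y-\tilde f(x)\big)$$
*almost everywhere, with $b,\tilde b$ integrable and $f,\tilde f$ real-analytic. Then $f-\tilde f$ is constant.*

In particular, if $p\geq 0$ is nonzero in (1) and one of $f,g$ is constant, then so is the other.

### 3.3 The multivariate case

The *graph* of $f=(f_1,\dots,f_d)$ has an edge $i\to j$ when $f_j$ depends on $x_i$. The edge is *nonlinear* if $\partial_i^2f_j\not\equiv0$.

**Definition 1 (nMDMA with general mechanisms).** Let $f_1,\dots,f_d$ be admissible with an acyclic graph. Let $A$ be a nonnegative tensor whose entries sum to one, and let the $\dot\varphi_{i,j}$ be arbitrary univariate densities. The nMDMA of width $m$ with mechanism $f$ is
$$p(x)=\sum_{i_1,\dots,i_d=1}^m A_{i_1,\dots,i_d}\prod_{j=1}^d\dot\varphi_{i_j,j}\big(x_j-f_j(x)\big).\tag{2}$$

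The model of [1] has $f(x)=-T\sigma(x)$. Our main result is the following.

**Proposition 3.** *Suppose that two nMDMAs, of any widths and with mechanisms $f$ and $\tilde f$, define the same distribution. If every edge of $f$ is nonlinear, then $f-\tilde f$ is constant. In particular, the two graphs coincide.*

The competing model may use another order of the variables, and it may have linear edges.

The distribution of $X$ thus determines the noise $V=X-f(X)$ up to a shift. It therefore determines all interventional and counterfactual distributions of $X=f(X)+V$. The classes themselves need not be identifiable.

Call a matrix *acyclic* if its support is an acyclic graph. For admissible nonaffine $\sigma$, Proposition 3 says that at most one acyclic $T$ makes the law of $X+T\sigma(X)$ an MDMA. In particular, an nMDMA with $T\ne0$ is not an MDMA of any width.

### 3.4 Recovering $T$ from samples

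Let $X^{(1)},\dots,X^{(N)}$ be independent samples from an nMDMA with matrix $T$ and admissible nonaffine $\sigma$. Write $F_{N,S}$ for the empirical CDF of the points $X^{(i)}+S\sigma(X^{(i)})$.

Find the least $M$ for which some acyclic $S$ with entries in $[-M,M]$ and some mixture $F$ of $M$ product distributions satisfy
$$\|F_{N,S}-F\|_\infty\le N^{-1/3}.$$
Atoms are allowed in $F$, so such an $M$ exists. Let $\hat T_N$ be any corresponding $S$.

**Proposition 4.** *Almost surely, $\hat T_N\to T$.*

## 4 Examples

### 4.1 Affine activations

A correlated Gaussian pair is a linear additive noise model in both directions. So the affine case of Proposition 1 occurs, and nonlinearity cannot be dropped from Proposition 3.

### 4.2 The softplus

Admissibility cannot be weakened to real-analyticity. Let $\sigma(x)=\log(1+e^x)$, which has branch points, and let $u=y+\sigma(x)$. Then
$$\exp\big(x+y-e^x-e^y-e^{x+y}\big)=\frac{\exp(x-e^x)}{1+e^x}\,\exp(u-e^u).$$
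The left side is symmetric in $x$ and $y$, so after normalization it is an nMDMA in both directions. This is the Arnold–Strauss distribution [21] on a logarithmic scale, an exception of the kind classified in [3].

### 4.3 Countably many classes

A continuous density is the increasing limit of its lower step functions on dyadic grids. It is therefore a countable mixture of uniform distributions on cubes. Applying this to $X+T\sigma(X)$ shows that, with countably many classes, every continuous density is compatible with every acyclic $T$.

## 5 Discussion

The shear was introduced in [1] as a way of trading marginalization for likelihood. It also encodes an identifiable causal graph, in a setting where conditional independence tests are typically uninformative.

Our results are qualitative. Universality excludes guarantees that are uniform over all widths, and we give no rate or efficient algorithm for a fixed width. We also do not treat mechanisms that vary with the class.

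# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

Throughout Section A.1, $f$ and $g$ are admissible, nonconstant and **not both affine**. We derive a contradiction from (1).

After removing redundant terms, each of $a,b,c,q$ has linearly independent components. We include this in the meaning of *solution*. A solution is *holomorphic* if $b,q$ are entire, $a,c$ are holomorphic outside $Z_f,Z_g$ respectively, and (1) holds on
$$\Omega=(\mathbb C\setminus Z_f)\times(\mathbb C\setminus Z_g).$$
For entire $b$, define its growth and its order by
$$L_b(r)=\log\Big(r+\max_{|u|\le r}\|b(u)\|\Big),\qquad \rho_b=\limsup_{r\to\infty}\frac{\log L_b(r)}{\log r}.$$
We set $\deg f=\infty$ if $f$ is not a polynomial. The proof uses three propositions.

**Proposition 5.** *An integrable solution agrees almost everywhere with a real-analytic solution.*

**Proposition 6.** *A real-analytic solution extends to a holomorphic solution.*

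**Proposition 7.** *Consider a holomorphic solution and a positive integer $k\le\deg f$. For almost all real $y_1,\dots,y_m$, the function*
$$D(u)=\det\big[b(u+y_1),\dots,b(u+y_m)\big]$$
*is not identically zero, and the following hold.*

1. *The orders $\rho_b$ and $\rho_q$ are finite.*
2. *The zeros of $D$ have exponent of convergence at most $\rho_q/k$.*
3. *If $f,g$ are polynomials of degrees $k,l$, then $\rho_b\le\max\{1,\ 1-\frac1{kl}+\frac{\rho_q}{k}\}$.*
4. *If $b$ is integrable on $\mathbb R$, then so is $D$, and $\rho_q\ge k$.*

*The same statements hold with $(f,a,b)$ and $(g,c,q)$ exchanged.*

Assume these for now. By items 1 and 4, $f$ and $g$ are polynomials, and their degrees $k,l$ satisfy $\rho_q\ge k$ and $\rho_b\ge l$. By symmetry let $k\ge l$, so that $k\ge2$. Item 3 gives
$$\rho_b\le1-\frac1{kl}+\frac{\rho_q}k,\qquad \rho_q\le1-\frac1{kl}+\frac{\rho_b}l.\tag{3}$$
Adding these inequalities,
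$$(l-1)+(k-1)\le\rho_b\Big(1-\frac1l\Big)+\rho_q\Big(1-\frac1k\Big)<2 .$$
Hence $(k,l)=(2,1)$, and (3) gives $\rho_b\le3/2$ and $\rho_q\le2$. So $D$ has order at most $3/2$, and its zeros have exponent at most $1$. Hadamard's factorization theorem gives $\rho_D\le1$.

To exclude this last case, we build a second solution. The vector field $\xi=\partial_x+f'(x)\partial_y$ annihilates $y-f(x)$. Let $W$ be the Wronskian matrix of $a$. Its determinant is not identically zero, and
$$\det\big[(\xi^{\,i-1}p)(x,y+y_j)\big]_{i,j=1}^m=\det W(x)\,D\big(y-f(x)\big).$$

Finite sums of products $c^*(y)\,q^*(x-g(y))$ of entire functions form an algebra. This algebra contains the polynomials and is closed under differentiation. Since $g$ is affine, it is also closed under translation in $y$. So it contains the left side above.

We obtain a holomorphic solution $(\det W,D,c^*,q^*)$ with $D$ integrable. Item 4 gives $\rho_{q^*}\ge2$. Item 3, with the roles exchanged, gives $\rho_{q^*}\le\max\{1,\frac12+\rho_D\}\le\frac32$. This is a contradiction. ∎

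#### A.1.1 Details on the four coordinates

Put $u=y-f(x)$ and $v=x-g(y)$. Write $(t_1,t_2,t_3,t_4)=(x,u,y,v)$ and $(h_1,h_2,h_3,h_4)=(a,b,c,q)$, so that (1) reads
$$h_1(t_1)\cdot h_2(t_2)=h_3(t_3)\cdot h_4(t_4).\tag{4}$$
Both $(t_1,t_2)$ and $(t_3,t_4)$ are global analytic coordinates on $\mathbb R^2$.

Call a point of $\Omega$ *regular* if the differentials $dt_j$ are pairwise nonproportional there. Equivalently,
$$f'(x)g'(y)\big(1-f'(x)g'(y)\big)\ne0.$$
The real regular points are dense in $\mathbb R^2$. We need two facts.

**(G1)** *On each complex or real level set of $t_i$, every other $t_j$ is nonconstant. Every complex level set of $u$ or $v$ contains a regular point.*

The first claim is immediate for level sets of $x$ and $y$. The set $u=u_0$ is parametrized by $x$ outside a closed countable set, so it is connected. On it $x$ and $y$ are nonconstant.

If $v$ were constant on it, then $g(u_0+f(x))=x-v_0$. So $f$ would be injective outside a countable set, and hence injective by the open mapping theorem. By Picard's theorem it would have no isolated essential singularity. A nonempty closed countable set has an isolated point, so $f$ would be meromorphic on the sphere, and thus a Möbius map. Being real and finite on $\mathbb R$, it would be affine. Then $g$ would be affine too, which is excluded.

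Therefore $f'$, $g'(u_0+f)$ and $dv/dx=1-f'g'$ are all nonzero analytic functions on this level set, which yields a regular point. Level sets of $v$ are symmetric, and the real case follows from the identity theorem.

**(G2)** *Let $z_*$ be regular. Shift and rescale the $t_j$ so that $t_j(z_*)=0$ and $\|dt_j(z_*)\|=1$. There are $\theta<1$, $r_0>0$, a neighborhood $U$ of $z_*$, and holomorphic maps $\Gamma_i(z,s)$ from $U\times\{|s|<r_0\}$ to the regular points, such that*
$$\Gamma_i(z,0)=z,\qquad t_i(\Gamma_i(z,s))=t_i(z)+s,\qquad |\partial_s\,t_j(\Gamma_i(z,s))|\le\theta\quad(j\ne i).$$
*If $z_*$ is real, these maps send real arguments to real points.*

Let $\zeta_i$ be the unit vector with $dt_i(\zeta_i)=1$ at $z_*$. The strict Cauchy–Schwarz inequality gives $|dt_j(\zeta_i)|<1$ there for $j\neq i$. Take $\Gamma_i$ to be the local flow of $\zeta_i/dt_i(\zeta_i)$.

The first claim of (G1), and (G2), treat the four coordinates alike. In the local arguments below we therefore write out the case of $h_1$ only.

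#### A.1.2 Proof of Proposition 5

Use the coordinates $(t,s)=(t_1,t_2)$, and let $H(t,s)$ be the right side of (4).

**Step 1: continuity.** Fix $t_0$. By (G1), $\partial_st_3$ and $\partial_st_4$ are nonzero at $(t_0,s)$ outside a discrete set of $s$. On a compact interval avoiding this set, they are bounded away from zero for $t$ near $t_0$. Lusin's theorem, applied to $h_3$ and $h_4$, then shows that $H(t,\cdot)\to H(t_0,\cdot)$ locally in measure as $t\to t_0$.

For almost every $t$ we have $H(t,\cdot)=h_1(t)\cdot h_2$. The span of the components of $h_2$ is finite-dimensional. So it is closed under local convergence in measure, and its linear coordinates are continuous. Hence $h_1$ has a continuous version. Once all four functions are continuous, (4) holds everywhere.

**Step 2: local smoothness.** Call a real number *stable* for $h_j$ if it has a neighborhood on all of whose subintervals the values of $h_j$ span the same subspace. Stable numbers form a dense open set, because every interval has a subinterval on which the dimension of the span is minimal. The real regular points $z_*$ with every $t_j(z_*)$ stable therefore form a dense open set $O$.

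Fix $z_*\in O$. We show that $p$ is analytic near $z_*$, and may assume that it does not vanish identically there. Factor the pairing between the local spans of $h_1$ and $h_2$ through a nondegenerate pairing, and do the same for $h_3$ and $h_4$. This replaces each $h_j$ by a linear image of itself, for Steps 2 and 3 only. Now (4) holds near $z_*$, and the components of each $h_j$ are linearly independent on every nearby interval.

Normalize as in (G2), and let $I=[-r,r]$ with $r$ small. For $t_0\in I$, the point $z_0=\Gamma_1(z_*,t_0)$ has $t_1=t_0$, and its other three coordinates lie in the interior of $I$. Choose a smooth vector function $\psi$, supported very near $t_2(z_0)$, with $\int\psi h_2^\top=\mathrm{Id}$. For $t$ near $t_0$,
$$h_1(t)=\int \big(h_3(t_3(t,s))\cdot h_4(t_4(t,s))\big)\,\psi(s)\,ds .$$

A partition of unity in $t$ gives $h_1=\mathcal B(h_3,h_4)$ on $I$, for a fixed bilinear operator $\mathcal B$ on functions on $I$. Let $\|\cdot\|_N$ be the $C^N(I)$ norm. For every $N\ge0$,
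$$\|\mathcal B(k_3,k_4)\|_N\le C_N\min\big\{\|k_3\|_N\|k_4\|_0,\ \|k_3\|_0\|k_4\|_N\big\}.$$
For the first bound, use $t_4$ as the integration variable, so that no $t$-derivative falls on $k_4$. For the second, use $t_3$.

Fix $N\geq 1$ and define
$$K(\tau)=\max_j\inf_{k\in C^N(I)}\big(\|h_j-k\|_0+\tau\|k\|_N\big).$$
This function is bounded and tends to $0$ with $\tau$. For nearly optimal $k_3,k_4$, set
$$k_1=\mathcal B(k_3,h_4)+\mathcal B(h_3-k_3,k_4).$$
Then $h_1-k_1=\mathcal B(h_3-k_3,h_4-k_4)$ and $\|k_1\|_N\le CK(\tau)/\tau$. The same construction applies to the other $h_j$, so
$$K(\delta\tau)\le C\,K(\tau)\big(K(\tau)+\delta\big)\qquad(0<\delta,\tau<1).$$
Fixing a small $\delta$ and iterating gives $K(\tau)=O(\tau^{1-\varepsilon})$ for every $\varepsilon>0$.

Take nearly optimal approximants at $\tau=2^{-\nu}$. Their successive differences are $O(2^{-\nu(1-\varepsilon)})$ in $C^0$ and $O(2^{\nu\varepsilon})$ in $C^N$. By the interpolation inequality $\|k\|_{N-1}\le C\|k\|_0^{1/N}\|k\|_N^{1-1/N}$, they are summable in $C^{N-1}$ when $\varepsilon<1/N$. Since $N$ is arbitrary, each $h_j$ is smooth on $I$.

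**Step 3: local analyticity.** For $t_0\in I$, choose real points $z_\nu$ near $z_0$ on the curve $t_1=t_0$, such that the vectors $h_2(t_2(z_\nu))$ form a basis. Put $\kappa_{j\nu}(t)=t_j(\Gamma_1(z_\nu,t-t_0))$ for $j\neq 1$. Solving (4) along these curves gives, for $t$ near $t_0$,
$$h_1(t)=\Phi\Big(\big(h_j(\kappa_{j\nu}(t))\big)_{j\ne1,\,\nu}\Big).\tag{5}$$
Here $\Phi$ is rational with nonvanishing denominator. The $\kappa_{j\nu}$ are analytic, take values in the interior of $I$, and satisfy $|\kappa_{j\nu}'|\le\theta$. Finitely many such formulas, each valid on a compact interval, cover $I$ for all four functions.

Let $\mu_N(\rho)$ be the maximum of $\sum_{i=1}^N|h^{(i)}(t)|\rho^i/i!$ over $t\in I$ and over all components $h$ of the four functions. Fix $\theta'\in(\theta,1)$. For small $\rho$, the corresponding sums for the $\kappa_{j\nu}$ are at most $\theta'\rho$, uniformly in $N$. Composing majorant series in (5) gives constants $\rho_0,w,\Lambda>0$, independent of $N$, such that
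$$\rho\le\rho_0\ \text{ and }\ \mu_N(\rho)\le w\quad\Longrightarrow\quad\mu_N(\rho)\le\Lambda\,\mu_N(\theta'\rho).$$

Choose $N_0$ with $\Lambda(\theta')^{N_0}\le\frac12$. Since $\mu_N(\theta'\rho)\le\mu_{N_0}(\rho)+(\theta')^{N_0}\mu_N(\rho)$, the conclusion implies $\mu_N(\rho)\le2\Lambda\mu_{N_0}(\rho)$.

Choose $\rho_1\in(0,\rho_0]$ with $2\Lambda\mu_{N_0}(\rho_1)<w$. The continuous function $\mu_N$ vanishes at $0$ and cannot take the value $w$ on $[0,\rho_1]$. So $\mu_N(\rho_1)<w$ for all $N$, and the $h_j$ are analytic. Hence $p$ is analytic on $O$.

**Step 4: propagation.** Return to the original $h_j$. Whenever the vectors $h_2(s_\nu)$ form a basis, $h_1(t)$ is a fixed linear function of the values $H(t,s_\nu)$. Being a basis is an open condition on the $s_\nu$.

Given an interval $J$, perturb each $s_\nu$ in turn and shrink $J$ until $J\times\{s_\nu\}\subset O$ for all $\nu$. Then $h_1$ is analytic on $J$. So each $h_j$ is analytic on a dense open set $O_j$.

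Now let $t_0$ be arbitrary. By (G1), the $s$ with $t_3(t_0,s)\in O_3$ and $t_4(t_0,s)\in O_4$ are dense. Choosing the $s_\nu$ among them shows that $h_1$ is analytic at $t_0$. ∎

#### A.1.3 Proof of Proposition 6

A *germ* at a regular point $z$ is a quadruple of meromorphic germs $h_j$ at $t_j(z)$, each with linearly independent components, that satisfies (4) near $z$.

In the setting of (G2), consider a germ at a point $z\in U$. We claim that each $h_j$ is holomorphic at $t_j(z)$ and meromorphic on the disc of radius $r_0$ about $t_j(z)$.

Let $r\le r_0$ be the largest radius on which all four functions are meromorphic. Choose points $z_\nu$ on the level set of $t_1$ through $z$, with coordinates within a small $\varepsilon$ of those of $z$. We can arrange that $h_2,h_3,h_4$ are finite there and that the vectors $h_2(t_2(z_\nu))$ form a basis.

Along the curves $\Gamma_1(z_\nu,s)$, equation (4) is a linear system for $h_1(t_1(z)+s)$. The system is holomorphic and invertible at $s=0$, and it is meromorphic for $|s|<\min\{r_0,(r-\varepsilon)/\theta\}$. The same holds for the other $h_j$. Maximality forces $r=r_0$, which proves the claim.

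Since the radius $r_0$ is locally uniform, every germ continues along every path of regular points.

Start with the given solution at a real regular point $z_0$. Let $\Delta$ be the largest disc about $u(z_0)$ on which $b$ is meromorphic, and suppose that it has a boundary point $u_1$. By (G1), there is a regular point $z_*$ with $u(z_*)=u_1$.

The regular points with $u\in\Delta$ form a connected set. Indeed, in the coordinates $(x,u)$ this set is $\mathbb C\times\Delta$ minus a relatively closed countable union of complex curves. Continue the germ within this set to a point very near $z_*$. Its second member is still $b$, so the claim extends $b$ across $u_1$.

This holds for every boundary point, which contradicts the maximality of $\Delta$. So $b$ is meromorphic on $\mathbb C$. Continuing the germ to a regular point on each level set of $u$ shows that $b$ has no poles. Likewise, $q$ is entire.

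Finally, given $x_1\notin Z_f$, choose real $y_\nu$ such that the vectors $b(y_\nu-f(x_1))$ form a basis. The equations
$$a(x)\cdot b(y_\nu-f(x))=c(y_\nu)\cdot q(x-g(y_\nu))$$
extend $a$ meromorphically to $\mathbb C\setminus Z_f$, and holomorphically at $x_1$. This extension is unique, so it is holomorphic throughout. The same applies to $c$, and (1) holds on $\Omega$ by the identity theorem. ∎

#### A.1.4 Proof of Proposition 7

Write $\mathcal T(r,\gamma)$ for the Nevanlinna characteristic of $\gamma$. Write $n(r,\alpha;\gamma)$ and $N(r,\alpha;\gamma)$ for the counting function and the integrated counting function of its $\alpha$-points. Estimates are for large $r$, and $C$ may change at each occurrence. We use the following classical results [16, 17, 19].

- **(N1)** The characteristic of a rational expression in several functions is at most a constant times the sum of their characteristics, plus $O(1)$. For nonconstant $\gamma$, $N(r,\alpha;\gamma)\le\mathcal T(r,\gamma)+O(1)$.
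- **(N2)** Outside a set of $r$ of finite measure, $\mathcal T(r,f^{(i)})\le C\mathcal T(r,f)+O(\log r)$. For distinct $w_1,\dots,w_\nu$, also $(\nu-3)\mathcal T(r,f)\le\sum_iN(r,w_i;f)+O(\log r)$ outside such a set.
- **(N3)** For transcendental meromorphic $\gamma$, we have $N(r,\alpha;\gamma)\sim\mathcal T(r,\gamma)$ for almost every $\alpha$.
- **(Schottky)** If $F$ is holomorphic on $|x|<2t$ and omits $0$ and $1$, then $\log|F|\le C(1+\log^+|F(0)|)$ on $|x|\le t$, with $C$ absolute.
- **(Plancherel–Pólya)** If $F$ is entire of order less than $1$, then $\int|F(x+iy)|^{1/2}dx\le\int|F(x)|^{1/2}dx$ for all real $y$.

With additional errors $O(\log r)$, (N1) and (N2) also hold for functions that are meromorphic in a punctured neighborhood of infinity [18].

**Difference equations for $b$.** For almost all real $y_1,\dots,y_m$, we have $D\not\equiv0$ by linear independence, and the numbers $y_\nu\pm i$ and $y_\nu+1\pm i$ avoid $Z_g$. Put
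$$\mathbf D(u)=[b(u+y_1),\dots,b(u+y_m)],\qquad G_\omega(u)=\mathbf D(u)^{-1}\mathbf D(u+\omega).$$
As before, let $\xi=\partial_x+f'(x)\partial_y$ and let $W$ be the Wronskian matrix of $a$. Define $\mathbf P(x,s)=[(\xi^{\,i-1}p)(x,s+y_j)]_{i,j=1}^m$. The first form of $p$ in (1) gives $\mathbf P(x,s)=W(x)\mathbf D(s-f(x))$. Therefore
$$G_\omega\big(s-f(x)\big)=\mathbf P(x,s)^{-1}\mathbf P(x,s+\omega).\tag{6}$$
We claim that, for fixed $\omega\in\mathbb R\cup\{\pm i\}$, every entry $\gamma$ of $G_\omega$ satisfies
$$\mathcal T(r,\gamma)\le C\,L_q(Cr^{1/k}).\tag{7}$$

This is clear if $\gamma$ is rational, so suppose that it is transcendental. Fix $\alpha$ as in (N3), so that $\gamma$ has infinitely many $\alpha$-points. Put $\gamma_s(x)=\gamma(s-f(x))$ for $s\in\{0,1\}$. By (6) and the second form of $p$, each $\gamma_s$ is a rational expression in finitely many derivatives of $f$ and of translates of $q$.

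*Suppose first that $f$ is entire.* By (N1), (N2) and Cauchy's estimates,
$$\mathcal T(r,\gamma_s)\le C_0\mathcal T(r,f)+CL_q(2r)$$
outside a set of finite measure. Apply (N2) to the negatives of $\nu$ distinct $\alpha$-points of $\gamma$. This gives
$$(\nu-3)\mathcal T(r,f)\le\mathcal T(r,\gamma_0)+O(\log r).$$
Taking $\nu>C_0+3$ absorbs the term $\mathcal T(r,f)$. By monotonicity, $\mathcal T(r,\gamma_s)\le CL_q(4r)$ for all large $r$.

Next, for large $t$, every $w$ with $|w|\le t^k$ equals $s-f(x)$ for some $s\in\{0,1\}$ and $|x|\le Ct$. This is clear for polynomials of degree at least $k$. If it failed for a transcendental $f$, then $f+w$ would omit $0$ and $1$ on $|x|<2t$ for arbitrarily large $t$. Schottky's theorem would bound $|f|$ by $t^C$ on $|x|\le t$, and $f$ would be a polynomial.

It follows that
$$n(t^k,\alpha;\gamma)\le n(Ct,\alpha;\gamma_0)+n(Ct,\alpha;\gamma_1).$$
Integrating against $dt/t$ and using (N1) and (N3) gives (7).

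*Suppose now that $f$ is not entire.* Then $Z_f$ has an isolated point $x_0$. Repeat the absorption argument in the variable $1/(x-x_0)$. The derivatives of translates of $q$ are bounded near $x_0$, so the result is $\mathcal T(r,f)=O(\log r)$. Hence $x_0$ is a pole of $f$, and $\gamma_0$ is meromorphic at $x_0$.

Now $f$ maps punctured neighborhoods of $x_0$ onto punctured neighborhoods of infinity. So $\gamma$ has a limit at infinity in the Riemann sphere, and cannot be transcendental. This completes the proof of (7).

**Item 1.** Let $\mathcal M(r,H)$ be the mean of $\log^+\|H\|$ over the square $S_r=\{|\mathrm{Re}\,u|,|\mathrm{Im}\,u|\le r\}$, using the operator norm. The square $S_{2r}$ consists of four translates of $S_r$. For any positive integer $J$, each is reached from $S_r$ by $2J$ horizontal or vertical steps of length $r/J$, without leaving $S_{2r}$. Since $\mathbf D(u+\omega)=\mathbf D(u)G_\omega(u)$,
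$$\mathcal M(2r,\mathbf D)\le\mathcal M(r,\mathbf D)+8J\max_{\omega\in\frac rJ\{\pm1,\pm i\}}\mathcal M(2r,G_\omega).\tag{8}$$

Take $J=r$ to be a power of two. Circular means of $\log^+|\gamma|$ are bounded by the characteristic, so (7) bounds the maximum by $CL_q(Cr^{1/k})$. Sum (8) over powers of two, and use the subharmonicity of $\log^+\|\mathbf D\|$ to pass from means to maxima. Together with the symmetric argument, this gives
$$L_b(r)\le Cr\,L_q(Cr^{1/k}),\qquad L_q(r)\le Cr\,L_b(Cr^{1/l})$$
for all positive integers $k\le\deg f$ and $l\le\deg g$.

We can choose these with $kl\ge2$. Then $L_b(r)\le r^3L_b(r^{2/3})$ for large $r$, so $L_b(r)=O(r^9)$. Both orders are therefore finite.

**Item 2.** Choose a real $\omega\ne0$ that is not a difference of two zeros of $D$. The poles of
$$\det G_\omega(u)=D(u+\omega)/D(u)$$
are then exactly the zeros of $D$, with multiplicity. By (7), this quotient has order at most $\rho_q/k$.

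**Item 3.** Here $a$ and $c$ are entire. Choose $x_1,\dots,x_n$ with $\det[q(x_\nu-g(y))]_\nu\not\equiv0$, and solve
$$c(y)\cdot q(x_\nu-g(y))=a(x_\nu)\cdot b(y-f(x_\nu))$$
by Cramer's rule. For entire $F$ we have $\log\max_{|y|\le R}|F|\le3\mathcal T(2R,F)$. So (N1) gives
$$L_c(R)\le CE(R),\qquad\text{where } E(R)=L_b(CR)+L_q(CR^l).$$
We enlarge the constants in $E$ as needed. The second form of $p$ and Cauchy's estimates give $\log\|\mathbf P(x,\omega)\|\le CE(R)$ for $|x|\le CR^l$ and $|\omega|\le R$.

By (6), each entry of $G_\omega(-f(x))$ is a quotient of two entire functions that obey this bound. The denominator is $\det\mathbf P(x,0)$, which does not depend on $\omega$. Jensen's formula therefore bounds the mean of $\log^+\|G_\omega(-f(x))\|$ over $|x|\le CR^l$ by $CE(R)$, uniformly in $|\omega|\le R$.

Put $r=R^{kl}$. The image of this disc under $-f$ covers $S_{2r}$, and the Jacobian $|f'|^2$ is $O(R^{2l(k-1)})$ on the disc. Changing variables gives $\mathcal M(2r,G_\omega)\le CE(R)$.

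Now apply (8) with $J=\lceil r/R\rceil$ and sum over powers of two. We obtain
$$L_b(r)\le Cr^{1-1/(kl)}\Big(L_b\big(Cr^{1/(kl)}\big)+L_q\big(Cr^{1/k}\big)\Big).$$
Hence $\rho_b\le1-\frac1{kl}+\max\{\frac{\rho_b}{kl},\frac{\rho_q}k\}$. If the first term attains the maximum, then $\rho_b\le1$, because $kl>1$ and $\rho_b$ is finite. This proves item 3.

**Item 4.** For a bounded interval $I$, the function $u\mapsto\int_I\|b(u+y)\|\,dy$ is bounded and integrable, so its $m$-th power is integrable. By Hadamard's inequality and Fubini's theorem, $D$ is integrable for almost all $y_1,\dots,y_m$.

Suppose that $\rho_q<k$. By items 1 and 2, $D=e^Q\Pi$ with $Q$ a polynomial and $\Pi$ entire of order less than $1$. With $\omega$ as in item 2, the function
$$e^{Q(u+\omega)-Q(u)}=\det G_\omega(u)\,\Pi(u)/\Pi(u+\omega)$$
has order less than $1$. So $Q$ is affine.

Consequently $F(u)=D(u)D(-u)$ has order less than $1$. By the Cauchy–Schwarz inequality, $|F|^{1/2}$ is integrable on $\mathbb R$. By Plancherel–Pólya, its mean over any disc of radius $R$ is $O(1/R)$. Since $|F|^{1/2}$ is subharmonic, $F\equiv0$. This contradicts $D\not\equiv0$. ∎

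### A.2 Proof of Proposition 2

For $x$ in a set of positive measure, both representations hold for almost every $y$, and $\int p(x,y)\,dy>0$. Put $s=f-\tilde f$. For these $x$, the Fourier transform in $y$ gives
$$e^{i\eta s(x)}\alpha_x(\eta)=\beta_x(\eta),\qquad \alpha_x(0)>0 .$$
All the continuous functions $\alpha_x,\beta_x$ lie in one space of finite dimension $M$, spanned by the transforms of the components of $b$ and $\tilde b$.

If $s$ is nonconstant, its level sets are null, so it takes uncountably many values on our set. Choose $x_1,\dots,x_{M+1}$ there such that the $s(x_j)$ are linearly independent over $\mathbb Q$. For $k\in\{0,\dots,L\}^{M+1}$, consider
$$\prod_j\beta_{x_j}^{k_j}\alpha_{x_j}^{L-k_j}=\exp\Big(i\eta\sum_jk_js(x_j)\Big)\prod_j\alpha_{x_j}^L .$$
These $(L+1)^{M+1}$ functions are linearly independent, because the frequencies are distinct and the last product is nonzero near $\eta=0$.

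They are also polynomials of degree $(M+1)L$ in $M$ fixed functions. So they span a space of dimension $O(L^M)$, which is impossible for large $L$. ∎

### A.3 Proof of Proposition 3

We use induction on $d$, the case $d=1$ being trivial. Number the variables so that $\tilde f_i$ depends only on $x_1,\dots,x_{i-1}$. Let $j$ be a vertex with no children in the graph of $f$.

We show, for $l=d,d-1,\dots,j+1$ in turn, that $f_j$ does not depend on $x_l$ and that $\tilde f_l$ does not depend on $x_j$. Assume this for the indices above $l$, and integrate out $x_{l+1},\dots,x_d$. The two models express the resulting marginal as
$$a(x_{[l]\setminus j})\cdot b\big(x_j-f_j(x)\big)=c(x_{[l-1]})\cdot q\big(x_l-\tilde f_l(x)\big),$$
with integrable $a,b,c,q$. On the left, we used that $j$ has no children and that $f_j$ does not involve the integrated variables.

Freeze all coordinates other than $x_l$ and $x_j$. For frozen values in a set of positive measure, we obtain an instance of (1) with integrable factors and a nonzero $p\ge0$.

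Suppose that $f_j$ depends on $x_l$. The edge is nonlinear, so by analyticity $x_l\mapsto f_j(x)$ is nonaffine for almost all frozen values. If $x_j\mapsto\tilde f_l(x)$ is nonconstant, this contradicts Proposition 1. If it is constant, this contradicts Proposition 2. Hence $f_j$ does not depend on $x_l$.

Proposition 2 now shows that $x_j\mapsto\tilde f_l(x)$ is constant for frozen values in a set of positive measure. By analyticity, $\partial_j\tilde f_l\equiv0$. This completes the downward induction.

Thus $j$ has no children in either graph. Proposition 2, with $y=x_j$, shows that $f_j-\tilde f_j$ is constant. Integrating out $x_j$ leaves two nMDMAs on $d-1$ variables with the same distribution and with the remaining mechanisms unchanged. The induction hypothesis applies to them. ∎

### A.4 Proof of Proposition 4

Let $F$ be the CDF of $X+T\sigma(X)$, which is a finite mixture of products. Kiefer's inequality [20] states that
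$$\mathbb P\big[\|F_{N,T}-F\|_\infty>\varepsilon\big]\le C_d\exp(-c_dN\varepsilon^2).$$
By the Borel–Cantelli lemma, almost surely the pair $(T,F)$ is feasible for all large $N$. So the selected $M$ and the matrices $\hat T_N$ stay bounded. Almost surely, the empirical law of the samples also converges weakly to the law of $X$. We work on the intersection of these events.

Let $\hat T_N\to S$ along a subsequence. The acyclic matrices form a finite union of subspaces, so $S$ is acyclic. The corresponding shears converge locally uniformly. Hence the transformed empirical laws converge weakly to the law $\mu$ of $X+S\sigma(X)$, which has a density. The fitted mixtures converge weakly to $\mu$ as well.

Pass to a further subsequence along which $M$ is constant and the mixture weights converge. Components with positive limiting weight are tight, so we may assume that they converge weakly. Their limits are product measures. Each is dominated by a multiple of $\mu$, and so has a density.

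Thus $\mu$ is an MDMA, and Proposition 3 gives $S=T$. Every limit point of the bounded sequence $\hat T_N$ equals $T$, so $\hat T_N\to T$. ∎
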